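# The On-Policy Price of Bellman Incompleteness in Hybrid RL

Claude

*Autonomous unpublished manuscript*

## Abstract

In hybrid RL, a critic can be fit on offline transitions together with on-policy returns, which protect it when Bellman completeness fails. We determine how many returns are needed, for each MDP separately. For linear critics with regular features on a domain of dimension at least two, the answer depends on one number $\tau$: the relative inherent Bellman error left after the best state-dependent change of clock. A simple estimator attains the Bellman-complete error rate for every offline distribution once the ratio of on-policy to offline samples is of order $\tau^2$. No estimator can do with a smaller order, even if it knows the dynamics. The reason is that every such MDP with $\tau>0$ has an offline distribution, with feature coverage of order $\tau^2$, under which unlimited offline data does not determine the value function. No distribution with coverage above $4\tau^2$ has this defect. We also bound, with nearly sharp exponents, the on-policy weight that hybrid fitted policy evaluation needs in order to converge.

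## 1 Introduction

Offline transitions are cheap, but learning from them requires bootstrapping, which is usually justified by Bellman completeness. On-policy returns are expensive and need only realizability. The hybrid actor-critic of Zhou, Sekhari, Song and Sun (2023) uses both. Its critic, Hybrid Fitted Policy Evaluation (HPE), adds an on-policy regression loss of weight $\lambda$ to an offline temporal difference (TD) loss.

Their analysis of $T$ rounds has two regimes. It takes $\lambda=1$ when the inherent Bellman error is at most $1/T$, and $\lambda\approx T/2$ otherwise. Both regimes use as many on-policy samples as offline ones, and the second draws no benefit from the offline data. A slightly incomplete class is thus treated like an arbitrary one. This suggests a question:

> **For a given MDP and critic class, how much on-policy data makes up for the lack of Bellman completeness?**

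We answer it up to factors that depend on the class, the discount and the on-policy feature coverage. As in the analysis of HPE, the offline distribution is arbitrary.

The inherent Bellman error turns out to be the wrong measure. Slowing the process by a state-dependent factor leaves the value function unchanged, yet it can make an incomplete class complete. We show that this is the only way in which incompleteness can be harmless. If $\tau$ is the error left after the best slowdown, then:

- The feature coverage that guarantees identification from offline data is of order $\tau^2$ (Theorem 1).
- The necessary and sufficient ratio of on-policy to offline samples is of order $\tau^2$ (Theorem 2).
- HPE itself does not exploit the slowdown. The weight it needs is polynomially related to the ordinary inherent Bellman error (Theorem 3).

Our lower bounds do not construct special dynamics. They take the dynamics and features as given and find a hard offline distribution for them.

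## 2 Related works

**Lower bounds for offline evaluation.** Wang, Foster and Kakade (2021) and Zanette (2021) show that linear realizability and good data need not permit efficient offline evaluation. Closest to us, Amortila, Jiang and Xie (2020) give a discounted MDP whose value is unidentifiable despite feature coverage. These works design the MDP. We show that the last phenomenon occurs in every MDP in our setting with $\tau>0$, and we locate the coverage at which it disappears.

**Off-policy TD and its relatives.** Classical divergence examples are due to Baird (1995) and Tsitsiklis and Van Roy (1997). For a fixed offline distribution, Perdomo et al. (2023) and Wu, Greenwald and Parr (2025) characterize when fitted iteration and LSTD succeed. The former also prove a lower bound for moment-based estimators. Amortila et al. (2026) analyze LSTD through a coverage coefficient that involves the feature dynamics. These conditions couple the MDP with the distribution. Ours concerns the MDP and features alone, and binds all estimators.

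Zanette (2023) measures incompleteness relative to the size of the Bellman residual. Our $\tau$ is a sup-norm version of that idea, optimized over changes of clock.

**Hybrid RL.** Song et al. (2023) assume completeness. Zhou et al. (2023) fall back on the on-policy guarantee when it fails. Neither relates the amount of on-policy data to the size of the failure.

**Geometric tools.** Our main tool is a stable form of the fundamental theorem of projective geometry; see Shiffman (1995) for exact local forms. The proof combines the classical reduction of three pencils of lines to an additive functional equation with a stability argument in the style of Hyers (1941) and Whitney (1957). The exceptional role of dimension one parallels Mairhuber (1956). We prove the geometric statements we use.

## 3 Preliminaries

We consider an MDP with discount $\gamma\in(0,1)$, reset distribution $\mu_0$, and random rewards in $[0,1]$ with mean $r$. Fix a policy $\pi$ with occupancy measure $d^\pi$, and write $x=(s,a)\in X$. Let $Pu(x)=\mathbb E[u(x')\mid x]$, where $x'$ is the next state-action pair under $\pi$. Put
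$$L=\gamma P,\qquad G=I-L,\qquad \mathcal T^\pi f=r+Lf .$$
Then $GQ^\pi=r$, and the Bellman residual of $f$ is $f-\mathcal T^\pi f=G(f-Q^\pi)$.

The learner receives $N_{\rm off}\ge1$ independent transitions $(x,r,x')$ with $x\sim\nu$. It also receives $N_{\rm on}\ge1$ independent pairs $(x,y)$ with $x\sim d^\pi$, each obtained from a roll-in and a rollout of geometric length. Thus $\mathbb E[y\mid x]=Q^\pi(x)$ and $\mathbb E[y^2\mid x]\le 2/(1-\gamma)^2$. One pair takes at most $2/(1-\gamma)$ steps in expectation.

The critic class $\mathcal F$ is a linear space with a fixed basis $\phi=(\phi_1,\dots,\phi_n)$.

**Additional notation.** For functions, $\|\cdot\|$ and $\operatorname{dist}$ refer to the supremum norm, so that $(1-\gamma)\|v\|\le\|Gv\|\le2\|v\|$. We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm and $\Pi_\nu$ for the corresponding projection onto $\mathcal F$. For $S\in X^n$, the matrix $\Phi_S$ has rows $\phi(x)^\top$, $x\in S$. Constants $c$, $C$ and $O(\cdot)$ depend only on $\mathcal F$ and its basis. A subscript $\gamma$ permits dependence on $\gamma$. They never depend on $P$, $\pi$ or $\nu$.

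## 4 Hybrid Least-Squares TD

With exact expectations, HPE iterates
$$f_j=\arg\min_{f\in\mathcal F}\ \|f-\mathcal T^\pi f_{j-1}\|_\nu^2+\lambda\|f-Q^\pi\|_{d^\pi}^2. \tag{1}$$
Our estimator keeps the second loss. It replaces the first by the projected Bellman error underlying LSTD (Bradtke and Barto, 1996; Antos, Szepesvári and Munos, 2008).

**Algorithm 1: Hybrid Least-Squares TD (HLSTD)**

1. For $i\in\{{\rm off},{\rm on}\}$, compute $\widehat\Sigma_i=\widehat{\mathbb E}_i[\phi(x)\phi(x)^\top]$.
2. Set $Z_{\rm off}(f)=\widehat{\mathbb E}_{\rm off}[\phi(x)(f(x)-r-\gamma f(x'))]$ and $Z_{\rm on}(f)=\widehat{\mathbb E}_{\rm on}[\phi(x)(f(x)-y)]$.
3. Return a minimizer $\hat f$ of $\sum_i N_i\,Z_i(f)^\top\widehat\Sigma_i^\dagger Z_i(f)$ over $f\in\mathcal F$ with $\|f\|\le1/(1-\gamma)$.

Up to an additive constant, the on-policy term is the usual square loss. Its relative weight is the sample ratio $N_{\rm on}/N_{\rm off}$, so there is nothing to tune.

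## 5 Theoretical Analysis

Both of the following assumptions are in force throughout.

**Assumption 1 (Realizability).** $Q^\pi\in\mathcal F$.

**Assumption 2 (Regularity).** $X$ is the closure of a bounded connected open set $X^\circ\subset\mathbb R^k$, and:

- (a) $\mathcal F$ contains the constants. Its members are continuous on $X$ and $C^1$ on $X^\circ$.
- (b) No nonzero member of $\mathcal F$ vanishes on a nonempty open set.
- (c) Two members of $\mathcal F$ have linearly independent gradients at some point of $X^\circ$.
- (d) $Pf$ is continuous for each $f\in\mathcal F$.

Analytic features satisfy (b). Examples are polynomials, Fourier features, Gaussian radial features and the last hidden layer of a tanh network. Conditions (a) and (c) force $k\ge2$ and $n\ge3$.

**Definition 1 (Feature coverage).** $\operatorname{cov}(\nu)=\min_{0\ne u\in\mathcal F}\|u\|_\nu^2/\|u\|^2\in[0,1]$.

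Up to constants, this is the least eigenvalue of the feature covariance.

**Definition 2 (Inherent Bellman error).** $\varepsilon_{\rm be}=\sup\{\operatorname{dist}(Lu,\mathcal F):u\in\mathcal F,\ \|u\|\le1\}$.

This is the pointwise error of Zhou et al. (2023) for the policy $\pi$, taken over the unit ball around $Q^\pi$.

**Definition 3 (Time-changed Bellman error).** A *speed* is a continuous $m:X\to(0,1]$ with $\max m=1$. Let
$$\tau(m)=\sup_{0\ne v\in\mathcal F}\frac{\operatorname{dist}(m\,Gv,\mathcal F)}{\|m\,Gv\|},\qquad \tau=\inf_m\tau(m).$$

Two observations help to interpret $\tau$.

- Taking $m=1$ gives $\tau\le\min\{1,\varepsilon_{\rm be}/(1-\gamma)\}$.
- The operator $\mathcal T_mf=(1-m)f+m\mathcal T^\pi f$ describes a process that idles at $x$ with probability $1-m(x)$, without reward or discounting. Its fixed point is still $Q^\pi$. By Lemma 1 below, $\tau=0$ exactly when $\mathcal F$ is closed under some $\mathcal T_m$.

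Call $\nu$ *identifying* if no nonzero $v\in\mathcal F$ has $Gv=0$ $\nu$-almost everywhere. In that case $Q^\pi$ is the only member of $\mathcal F$ that solves the Bellman equation on the offline distribution. Otherwise, two realizable reward functions with different values generate identically distributed offline data.

**Theorem 1 (Critical coverage).** There is $c>0$, depending only on $\mathcal F$, such that for every MDP, policy and discount:

- Every $\nu$ with $\operatorname{cov}(\nu)>4\tau^2$ is identifying.
- If $\tau>0$, some $\nu^\star$, uniform on $n$ points, has $\operatorname{cov}(\nu^\star)\ge c\tau^2$ and is not identifying.

In particular, positive feature coverage always determines the value function if and only if $\mathcal F$ is Bellman complete up to a change of clock. Zhou et al. (2023) suggest informally that the success of TD is evidence of approximate completeness. Theorem 1 gives a precise form of this inference for all algorithms, when success is required on all well-covered distributions.

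The proof compares the vectors $\phi(x)$ and $G\phi(x)$. If every well-covered distribution is identifying, then points that share a hyperplane under $G\phi$ nearly share one under $\phi$. We show that the two configurations must then be nearly projectively equivalent. The scalar factor in this equivalence is the speed.

**Theorem 2 (Sample complexity).** There is $K\ge1$, depending only on $\mathcal F$ and $\gamma$, such that:

- *Upper bound.* For every $\nu$, with probability at least $0.9$, HLSTD satisfies
$$\|\hat f-Q^\pi\|^2\le\frac{K}{N_{\rm on}\operatorname{cov}(d^\pi)+N_{\rm off}\operatorname{cov}(\nu)\,\mathbf 1\{\operatorname{cov}(\nu)\ge K\tau^2\}}.$$
- *Lower bound.* Let $\tau>0$ and $\nu=\nu^\star$. Consider any estimator, which may know $P$ and see the full on-policy trajectories. For every $N_{\rm off}$, there is a realizable reward model under which, with probability at least $1/3$,
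$$\|\hat f-Q^\pi\|^2\ge\frac{1-\gamma}{800N_{\rm on}}.$$

Under completeness, the squared error is $O_\gamma(1/(N_{\rm off}\operatorname{cov}(\nu)))$. Theorem 2 determines the cost of keeping this rate without completeness.

**Corollary 1 (The on-policy price).** If $N_{\rm on}\operatorname{cov}(d^\pi)\ge\tau^2N_{\rm off}$, then for every $\nu$, HLSTD has squared error at most $K^2/(N_{\rm off}\operatorname{cov}(\nu))$ with probability $0.9$. Conversely, suppose an estimator has squared error at most $K'/(N_{\rm off}\operatorname{cov}(\nu))$ with probability $0.9$, for every $\nu$ and every realizable reward model. Then
$$N_{\rm on}\ge\frac{c(1-\gamma)}{800K'}\,\tau^2N_{\rm off}.$$

The first claim follows by separating the cases $\operatorname{cov}(\nu)\ge K\tau^2$ and $\operatorname{cov}(\nu)<K\tau^2$. The second follows by taking $\nu=\nu^\star$.

### 5.1 The Weight Needed by HPE

In (1), the error evolves linearly: $f_j-Q^\pi=B(f_{j-1}-Q^\pi)$, where
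$$Bu=\arg\min_{v\in\mathcal F}\ \|v-Lu\|_\nu^2+\lambda\|v\|_{d^\pi}^2 .$$
We say that HPE *diverges* if $B$ has spectral radius greater than one. The error then grows exponentially from almost every initialization.

**Theorem 3 (Critical weight).**

- If $\operatorname{cov}(d^\pi)>0$ and $\lambda>\dfrac{4\varepsilon_{\rm be}^2}{(1-\gamma)\operatorname{cov}(d^\pi)^2}$, then HPE converges to $Q^\pi$ for every $\nu$.
- If $\varepsilon_{\rm be}>0$, there is a $\nu$, uniform on $n$ points, for which HPE diverges for every $\lambda\in[0,c\,\varepsilon_{\rm be}^{2n}]$.

## 6 Examples

The following examples are verified in Appendix D.

**Example 1: local violations.** Suppose that on some nonempty open set $U$, the transitions agree with those of a kernel for which $\mathcal F$ is complete. Then
$$c_U(1-\gamma)\varepsilon_{\rm be}\le\tau\le\varepsilon_{\rm be}/(1-\gamma),$$
where $c_U>0$ depends only on $U$ and $\mathcal F$. Here the on-policy price is of order $\varepsilon_{\rm be}^2$.

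**Example 2: harmless incompleteness.** There is an MDP with affine features on the square for which $\tau=0<\varepsilon_{\rm be}$. HLSTD attains the complete rate on it for every $\nu$ with a single on-policy sample. HPE with a small weight diverges for some $\nu$.

**Example 3: the exponents in Theorem 3.** The dependence $\varepsilon_{\rm be}^2/(1-\gamma)$ in the first part is attained. For each $n\ge3$, the exponent $2n$ in the second part cannot be replaced by a number below $2n-2$.

**Example 4: one dimension.** Without Assumption 2(c), there is an MDP with $\tau>0$ for which every $\nu$ of positive coverage is identifying.

## 7 Conclusion

For regular linear critics, the time-changed Bellman error $\tau$ governs both the coverage that offline evaluation needs and the share of on-policy data that replaces completeness. Both are of order $\tau^2$.

The results concern policy evaluation on a connected state-action space. The constants depend on the class and may deteriorate quickly with its dimension. The hard offline distribution need not be the occupancy measure of a policy. Explicit constants, the exact exponent in Theorem 3, and separate heads for finitely many actions remain open.

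## Appendix A: Preliminaries

We use two consequences of Assumption 2(b). First, the supremum over any nonempty relatively open subset of $X$ is a norm on $\mathcal F$. Second, the points $x$ for which $\phi(x)$ lies in a given proper subspace form a closed nowhere dense set.

**Lemma 1 (Good speeds are bounded below).** Every speed satisfies $\operatorname{dist}(m,\mathcal F)\le\tau(m)$. For each $\bar\gamma<1$ there are $\tau_0\in(0,1/2]$ and $\omega>0$, depending only on $\mathcal F$ and $\bar\gamma$, such that $\gamma\le\bar\gamma$ and $\tau(m)\le\tau_0$ imply $m\ge\omega$. If $\tau=0$, some speed has $\tau(m)=0$.

*Proof.* For the first claim take $v=1$, for which $Gv=1-\gamma$.

Cover $X$ by finitely many nonempty relatively open sets on each of which every unit $v\in\mathcal F$ oscillates by at most $(1-\bar\gamma)/2$. There is $\omega_0>0$ such that $\sup|f|\ge\omega_0\|f\|$ on each set, for all $f\in\mathcal F$. For small $\tau_0$, the first claim gives $\sup m\ge\omega_0/2$ on each set. If $\|v\|=1$, then $|Gv|\ge(1-\bar\gamma)/2$ throughout a set containing a maximizer of $|v|$. Hence
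$$\|mGv\|\ge\omega_1\|v\|,\qquad\omega_1=\omega_0(1-\bar\gamma)/4 .$$

Let $\mathcal I$ be interpolation into $\mathcal F$ at $n$ fixed points with independent features. Then $\|g-\mathcal Ig\|\le C\operatorname{dist}(g,\mathcal F)$. For small $\tau_0$ we get $\|mGv-\mathcal I(mGv)\|\le\|mGv\|/3$. So $v\mapsto\mathcal I(mGv)$ is injective on $\mathcal F$, and therefore onto.

Choose $v$ with image $1$. Then $\|mGv\|\le3/2$ and $mGv\ge1/2$ everywhere. Since $\|Gv\|\le2\|v\|\le3/\omega_1$, we obtain $m\ge\omega_1/6$.

Finally, suppose $\tau(m_j)\to0$. By the first claim, a subsequence converges uniformly. The limit is at least $\omega$, so it is a speed, and it satisfies $mG\mathcal F\subset\mathcal F$. ∎

**Lemma 2 (Three families of parallel lines).** Let $a,b$ be the first two coordinates on $[-\rho,\rho]^k$, and let $0<\eta\le\rho/100$. Let $A,B$ be continuous functions on this cube that vanish at $0$. Suppose that each of the pairs $(\ell,\Lambda)=(a,A),(b,B),(a-b,A-B)$ satisfies
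$$|\ell(x)-\ell(y)|\ge\eta\ \Longrightarrow\ \Lambda(x)\ne\Lambda(y).$$
Then for some $\kappa\ne0$, both $|a-\kappa A|$ and $|b-\kappa B|$ are at most $27\eta$ on $[-\rho/4,\rho/4]^k$.

*Proof.* The set of $(x,y)$ with $\ell(x)-\ell(y)\ge\eta$ is convex, so $\Lambda(x)-\Lambda(y)$ has a constant sign on it.

These three signs agree. Indeed, the displacements $(2\eta,\eta)$ and $(\eta,2\eta)$ change $A-B$ in opposite directions, which is impossible if the signs for $A$ and $B$ differ. The displacement $(\eta,-\eta)$ then gives the same sign for $A-B$. After negating $A$ and $B$ if necessary, all three are positive.

Let $\alpha$ and $\beta$ be the restrictions of $A$ and $B$ to the first and second axes. For $|a|,|b|\le\rho-\eta$,
$$\alpha(a-\eta)<A<\alpha(a+\eta),\qquad\beta(b-\eta)<B<\beta(b+\eta). \tag{2}$$
Let $J=[-\rho/2,\rho/2]$. For $s,t,s',t'\in J$, we claim that
$$(t-s)-(t'-s')\ge5\eta\ \Longrightarrow\ \alpha(t)-\alpha(s)>\beta(t')-\beta(s'). \tag{3}$$
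To see this, take $x=(t-\eta,t'+\eta,0,\dots)$ and $y=(s+\eta,s'-\eta,0,\dots)$. Then $(a-b)(x)-(a-b)(y)\ge\eta$, and (2) gives
$$\alpha(t)-\beta(t')>(A-B)(x)>(A-B)(y)>\alpha(s)-\beta(s').$$
Exchanging $s$ with $t$ and $s'$ with $t'$ gives the reverse inequality when the difference in (3) is at most $-5\eta$.

It follows that equal increments of $\alpha$ on $J$ have signed lengths within $10\eta$ of each other. Otherwise an increment of $\beta$ over the average length would lie strictly between them.

Let $h:\alpha(J)\to J$ be a right inverse of $\alpha$ with $h(0)=0$. Its domain is a nondegenerate compact interval, on which
$$|h(z+w)-2h(z)+h(z-w)|\le10\eta .$$
Let $g$ be $h$ minus the affine function that agrees with $h$ at the endpoints. Taking $z\pm w$ to be the endpoint nearer to $z$ gives $|g(z)|\le5\eta+\frac12\sup|g|$. Since $g$ is bounded, $\sup|g|\le10\eta$. Thus $|h(z)-\kappa z|\le20\eta$ for some $\kappa$.

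Since $|h(\alpha(s))-s|<\eta$, we have $|\kappa\alpha(s)-s|\le21\eta$ on $J$. Taking $s=\rho/2$ shows that $\kappa>0$. By (3) and its reverse, $\alpha(t-5\eta)<\beta(t)<\alpha(t+5\eta)$ for $|t|\le\rho/3$. Together with (2), this proves the lemma. ∎

## Appendix B: Projective Rigidity Analysis

**Proposition 1.** There are $\delta_0,C>0$ with the following property. Let $0<\delta\le\delta_0$ and let $\chi:X\to\mathbb R^n$ be continuous. Suppose that
$$|\det\Phi_S|\ge\delta\ \Longrightarrow\ \text{the vectors }\chi(x),\ x\in S,\text{ are independent}. \tag{4}$$
Then there are an invertible matrix $M$ and a continuous $m>0$ such that $|\phi(x)-m(x)M\chi(x)|\le C\delta$ on $X$.

*Proof.* We decrease $\delta_0$ as needed. A fixed change of basis in $\mathcal F$ affects only the constants.

**Step 1: Coordinates.** By Assumption 2(a,c), after relabeling coordinates, the vectors $\phi,\partial_1\phi,\partial_2\phi$ are independent near some $x_0\in X^\circ$.

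Choose $p_1,\dots,p_n\in X$ so that any $n$ of the vectors
$$\phi(x_0),\ \partial_1\phi(x_0),\ \partial_2\phi(x_0),\ \phi(p_1),\dots,\phi(p_n)$$
are independent. This can be done one point at a time, since each $\phi(p_i)$ need only avoid finitely many proper subspaces.

Change basis so that $\phi(p_i)$ is a multiple of $e_i$ and $\phi(x_0)=(1,\dots,1)$. By (4), we can multiply $\chi$ by an invertible matrix so that the same holds for $\chi$.

Fix a ball $D\subset X^\circ$ around $x_0$ on which $1/2\le\phi_i\le2$ for all $i$. Applying (4) to $x\in D$ and the points $p_l$ with $l\ne i$ shows that $\chi_i(x)\neq0$. Hence $\chi_i>0$ on $D$. Define
$$a_{ij}=\log(\phi_i/\phi_j),\qquad A_{ij}=\log(\chi_i/\chi_j).$$
Applying (4) to $x,y\in D$ and the points $p_l$ with $l\ne i,j$ gives
$$A_{ij}(x)=A_{ij}(y)\ \Longrightarrow\ |a_{ij}(x)-a_{ij}(y)|=O(\delta). \tag{5}$$

**Step 2: The ratios are related by a common power.** Let $2\le i<n$. By the choice of the $p_l$, the vectors $\phi,\partial_1\phi,\partial_2\phi$ at $x_0$ remain independent when restricted to the coordinates $1,i,n$. Hence $a_{1n}$ and $a_{in}$ have independent gradients at $x_0$. They are therefore the first two coordinates of a chart centered there.

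Their difference is $a_{1i}$, so (5) supplies the hypotheses of Lemma 2 with $\eta=O(\delta)$. We obtain $\kappa_i\ne0$ with
$$a_{1n}=\kappa_iA_{1n}+O(\delta),\qquad a_{in}=\kappa_iA_{in}+O(\delta)$$
on a fixed ball $D'$ around $x_0$. Evaluating the first relation at a fixed point where $a_{1n}\ne0$ gives $\kappa_i/\kappa_2=1+O(\delta)$. With $\kappa=\kappa_2$, we conclude that
$$a_{in}=\kappa A_{in}+O(\delta)\quad\text{on }D',\text{ for all }i<n. \tag{6}$$

**Step 3: The power is one.** Use the chart with first coordinates $(a,b)=(a_{1n},a_{2n})$, and set any other coordinates to zero. Fix $w>0$ so small that the square $|a|,|b|\le3w$ lies in $D'$. Consider
$$\Theta=\kappa\log\frac{\chi_1+\chi_2}{2\chi_n}.$$
For every $\kappa\neq0$, the function $(a,b)\mapsto\kappa\log\frac12(e^{a/\kappa}+e^{b/\kappa})$ is 1-Lipschitz in the maximum norm. By (6), at the points $(a,b)=(s\pm w,s\mp w)$ we therefore have
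$$\Theta=s+H+O(\delta),\qquad H=\kappa\log\cosh(w/\kappa)\in[-w,w].$$
As $s$ runs over $[-2w,2w]$, the intermediate value theorem gives a zero $x_\pm$ of $\Theta$ for each sign, with $s=-H+O(\delta)$.

The relation $\chi_1+\chi_2=2\chi_n$ holds at $n$ points: $x_0$, $x_+$, $x_-$, and the $p_l$ with $l\notin\{1,2,n\}$. By (4), their feature determinant is $O(\delta)$. Hence the triangle with vertices
$$(1,1),\qquad e^{-H}(e^w,e^{-w}),\qquad e^{-H}(e^{-w},e^w)$$
has area $O(\delta)$. This area equals $2e^{-H}\sinh w\,|e^{-H}\cosh w-1|$, so $H=\log\cosh w+O(\delta)$.

As a function of $z=1/\kappa$, we have $H=(\log\cosh(zw))/z$. This is the slope of a chord from the origin of a strictly convex function. It is strictly increasing, with positive derivative at $z=1$. Thus $\kappa=1+O(\delta)$, and (6) becomes
$$(\phi_n/\chi_n)\,\chi=\phi+O(\delta)\quad\text{on }D'. \tag{7}$$

**Step 4: A circle of test functions.** Identify $\mathcal F$ with its coefficient space $\mathbb R^n$. Shrink $D'$ so that $\phi,\partial_1\phi,\partial_2\phi$ are independent throughout it. Choose $q_1,\dots,q_{n-2}\in D'$ such that for each $i$ the vectors
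$$\phi(q_1),\dots,\phi(q_{n-2}),\ \partial_1\phi(q_i),\ \partial_2\phi(q_i)$$
are independent. For one $i$ this condition is open. It is also dense, as one sees by fixing $q_i$ and choosing the other points in turn. So all $n-2$ conditions can be met together.

Let $E$ be the two-dimensional space of members of $\mathcal F$ that vanish at all the $q_i$. For any basis $f,g$ of $E$, the gradients of $f$ and $g$ are independent at each $q_i$. Near $q_1$ there is therefore a point $q$ with $f(q)=0$, $\nabla f(q)\ne0$ and $g(q)\ne0$. The $n-1$ points $q_1,\dots,q_{n-2},q$ have independent features, and $f$ changes sign along a short segment through each.

These properties persist under small changes of $f$. By compactness of the unit circle of $E$, there are $\rho\in(0,1/2)$ and $c>0$ such that every $f$ within $\rho$ of that circle admits $n-1$ segments in $D'$ with two properties:

- On each segment, $f$ takes a value at least $c$ and a value at most $-c$.
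- For any choice of one point per segment, the feature vectors span $(n-1)$-dimensional volume at least $c$.

**Step 5: Extension to $X$.** Fix $x\in X$. Since $1\in\mathcal F$, the norm $|\phi(x)|$ is bounded below. So $x$ and some $n-1$ of the $p_l$ satisfy the premise of (4), and $\chi(x)\ne0$.

The hyperplane $\chi(x)^\perp$ meets the unit circle of $E$ at some $f_x$. Take any $f\in\chi(x)^\perp$ within $\rho$ of $f_x$. By (7), the continuous function $f^\top\chi$ changes sign on each segment of Step 4. Let $y_i$ be a zero on the $i$th segment. By (7) again, $f(y_i)=O(\delta)$.

The vectors $\chi(x),\chi(y_1),\dots,\chi(y_{n-1})$ are all orthogonal to $f$. By (4), the corresponding feature determinant is $O(\delta)$. Thus $\phi(x)$ is within $O(\delta)$ of a combination of the $\phi(y_i)$ with bounded coefficients, and $f(x)=O(\delta)$.

This holds for all $f$ in a ball of radius $\rho$ in $\chi(x)^\perp$. Hence the projection of $\phi(x)$ onto $\chi(x)^\perp$ is $O(\delta)$. Equivalently, $\phi=m\chi+O(\delta)$ with $m=\langle\phi,\chi\rangle/|\chi|^2$. The function $m$ is continuous, never zero, and positive at $x_0$. Since $X$ is connected, $m>0$. ∎

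**Corollary 2.** If (4) holds for $\chi=G\phi$ and a sufficiently small $\delta$, then some speed has $\tau(m)=O(\delta)$.

*Proof.* Apply Proposition 1 and rescale $m$ and $M$ so that $\max m=1$. Every $v\in\mathcal F$ has the form $\theta^\top M\phi$. Then $\|mGv-\theta^\top\phi\|=O(\delta)|\theta|$, and consequently $\|mGv\|\ge c|\theta|$. ∎

## Appendix C: Missing Proofs from Section 5

### C.1 Proof of Theorem 1

Suppose that $v\ne0$ and $Gv=0$ $\nu$-almost everywhere. For any speed $m$, let $u\in\mathcal F$ be closest to $mGv$. Then
$$\|u\|_\nu\le\tau(m)\|mGv\|,\qquad\|u\|\ge(1-\tau(m))\|mGv\| .$$
This gives $\operatorname{cov}(\nu)\le4\tau(m)^2$ when $\tau(m)\le1/2$. The same bound is trivial otherwise. Taking the infimum over $m$ proves the first part.

For the second part, take $\delta=c'\tau$, with $c'$ so small that Corollary 2 applies and its conclusion would give $\tau(m)<\tau$. Then (4) fails for $\chi=G\phi$. So there are $S$ with $|\det\Phi_S|\ge\delta$ and a nonzero $v\in\mathcal F$ with $Gv=0$ on $S$. The entries of $\Phi_S$ are bounded, so its least singular value is at least a constant times $\delta$. The uniform distribution on $S$ is the required $\nu^\star$. ∎

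### C.2 Proof of Theorem 2

**Lower bound.** Take $v$ from Appendix C.1 with $\|v\|=1$, and let $\eta^2=(1-\gamma)/(800N_{\rm on})$. Consider Bernoulli rewards with means
$$r_\pm=\tfrac12\pm\eta Gv\in[\tfrac14,\tfrac34].$$
Their value functions are $\frac1{2(1-\gamma)}\pm\eta v$. These lie in $\mathcal F$ and are $2\eta$ apart. The offline data has the same law under both models.

Each online step contributes at most $(4\eta)^2/(3/16)$ to the Kullback–Leibler divergence. The expected number of steps is at most $2N_{\rm on}/(1-\gamma)$, so the total divergence is below $0.22$. By Pinsker's inequality, the total variation distance is below $1/3$. Le Cam's two-point argument shows that, under one of the models, the error is at least $\eta$ with probability at least $1/3$.

**Upper bound: estimation.** Let $\Sigma_i=\mathbb E\widehat\Sigma_i$ and $\bar Z_i(f)=\mathbb EZ_i(f)$, and write $|z|_A^2=z^\top Az$. Each of the nonnegative variables
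$$N_i|Z_i(Q^\pi)|^2_{\widehat\Sigma_i^\dagger},\qquad \operatorname{tr}(\Sigma_i^\dagger\widehat\Sigma_i),\qquad N_i\sup_{\|f\|\le1/(1-\gamma)}|Z_i(f)-\bar Z_i(f)|^2_{\Sigma_i^\dagger}$$
has expectation $O_\gamma(1)$:

- For the first, condition on the sampled $x$'s. The variable is the squared norm of a projection, of rank at most $n$, of independent centered noises with variance $O_\gamma(1)$.
- The second has mean at most $n$.
- For the third, $Z_i$ is affine in $f$, so it suffices to treat $n+1$ fixed functions. For each, the mean is at most $O_\gamma(1)\,\mathbb E|\phi|^2_{\Sigma_i^\dagger}$.

By Markov's inequality, all six variables are $O_\gamma(1)$ with probability at least $0.9$. We work on this event.

Since $Q^\pi$ is feasible, $N_i|Z_i(\hat f)|^2_{\widehat\Sigma_i^\dagger}=O_\gamma(1)$. The vector $Z_i(\hat f)$ lies in the range of $\widehat\Sigma_i$, and every $z$ in that range satisfies
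$$|z|^2_{\Sigma_i^\dagger}\le\operatorname{tr}(\Sigma_i^\dagger\widehat\Sigma_i)\,|z|^2_{\widehat\Sigma_i^\dagger}.$$
Hence $N_i|\bar Z_i(\hat f)|^2_{\Sigma_i^\dagger}=O_\gamma(1)$. With $v=\hat f-Q^\pi$, this reads
$$N_{\rm off}\|\Pi_\nu Gv\|_\nu^2+N_{\rm on}\|v\|_{d^\pi}^2=O_\gamma(1). \tag{8}$$

**Upper bound: from residuals to values.** Take $\tau_0,\omega$ from Lemma 1 with $\bar\gamma=\gamma$. If $\tau\ge\tau_0$, any $K>\tau_0^{-2}$ makes the indicator in the theorem zero, and the claim follows from the second term of (8).

Otherwise, take a speed with $\tau(m)\le\tau_0$. For a unit $v\in\mathcal F$, let $u=mGv+e$ be the member of $\mathcal F$ closest to $mGv$. Then $\|e\|\le2\tau(m)$ and $\|u\|\ge\omega(1-\gamma)/2$. Since $\omega\le m\le1$,
$$\langle u,Gv\rangle_\nu=\langle u,(u-e)/m\rangle_\nu\ge\|u\|_\nu^2-2\tau(m)\|u\|_\nu/\omega .$$
We may assume $\operatorname{cov}(\nu)>0$. Dividing by $\|u\|_\nu$ and letting $\tau(m)\to\tau$ gives
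$$\|\Pi_\nu Gv\|_\nu\ge\tfrac12\omega(1-\gamma)\sqrt{\operatorname{cov}(\nu)}-2\tau/\omega .$$
If $\operatorname{cov}(\nu)\ge K\tau^2$ with $K$ large, the right side is at least $c_\gamma\sqrt{\operatorname{cov}(\nu)}$. Substituting into (8), by homogeneity, completes the proof. ∎

### C.3 Proof of Theorem 3

**Convergence.** Write $d=d^\pi$ and $\kappa^2=1/\operatorname{cov}(d)\ge1$. As in Zhou et al. (2023), the inequality $\gamma\,dP\le d$ and Jensen's inequality give $\|Lu\|_d^2\le\gamma\|u\|_d^2$.

The projection $\Pi_d$ has norm at most $\kappa$ for the supremum norm. So $g=\Pi_dLu$ satisfies
$$\|Lu-g\|\le(1+\kappa)\varepsilon_{\rm be}\|u\|\le2\kappa^2\varepsilon_{\rm be}\|u\|_d .$$
Comparing $Bu$ with $g$ in the objective defining $B$ gives
$$\lambda\|Bu\|_d^2\le(4\kappa^4\varepsilon_{\rm be}^2+\lambda\gamma)\|u\|_d^2 .$$
Thus $B$ is a contraction for the stated $\lambda$.

**Divergence.** Let $\delta$ be small. Suppose that for every $S$ with $|\det\Phi_S|\ge\delta$, the uniform distribution on $S$ gives spectral radius at most one for some $\lambda\in[0,\delta^2]$. We show that $\varepsilon_{\rm be}=O(\delta^{1/n})$. Taking $\delta$ to be a small multiple of $\varepsilon_{\rm be}^n$ then gives a contradiction, which proves the claim.

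*Bounded characteristic polynomials.* Let $\Psi_S$ have rows $L\phi(x)^\top$, and put $p_S(t)=\det(I-t\Phi_S^{-1}\Psi_S)$. With $W=\Phi_S^\top\Phi_S+n\lambda\Sigma_{\rm on}$, we have $B=W^{-1}\Phi_S^\top\Psi_S$. Coefficientwise in $t$,
$$\det W\cdot\det(I-tB)=\det(W-t\Phi_S^\top\Psi_S)=(\det\Phi_S)^2p_S(t)+O(\delta^2).$$
The left side has coefficients $O((\det\Phi_S)^2+\delta^2)$. So $p_S$ has coefficients $O(1)$ whenever $|\det\Phi_S|\ge\delta$. Since $p_S(0)=1$, there is a constant $t_0\in(0,1/2]$ with $1/2\le p_S\le2$ on $[0,t_0]$.

*A speed for each small discount.* For $t\in(0,t_0]$, condition (4) therefore holds for $(I-tL)\phi$. Apply Corollary 2 and Lemma 1 with discount $t\gamma\le1/2$. They give a speed $m_t\ge c$ and a bounded matrix $M_t$ with
$$m_t(I-tL)\phi=M_t\phi+O(\delta),\qquad\operatorname{dist}(m_t,\mathcal F)=O(\delta). \tag{9}$$
Fix nonempty open sets $U_1,\dots,U_n$ such that $|\det\Phi_S|\ge c$ on $U_1\times\dots\times U_n$. For such $S$, taking determinants in (9) yields
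$$p_S(t)\prod_{x\in S}m_t(x)=\det M_t+O(\delta). \tag{10}$$

*The speed is nearly constant.* Since $L1=\gamma$, we can write $p_S(t)=(1-\gamma t)q_S(t)$. The polynomial $q_S$ has degree at most $n-1$, bounded coefficients, and constant term $1$.

Choose any $x_i^0,x_i^1\in U_i$. For $b\in\{0,1\}^n$, let $q_b$ be the polynomial of $(x_1^{b_1},\dots,x_n^{b_n})$. Put $\rho_i(t)=m_t(x_i^0)/m_t(x_i^1)$. By (10), $q_b=q_0\prod_i\rho_i^{b_i}+O(\delta)$ on $(0,t_0]$. Hence
$$R:=\sum_b(-1)^{|b|}q_b=q_0\prod_i(1-\rho_i)+O(\delta). \tag{11}$$
Using $q_0\rho_i=q_{e_i}+O(\delta)$, we obtain
$$q_0^{n-1}R=\prod_i(q_0-q_{e_i})+O(\delta)\quad\text{on }(0,t_0].$$
Apart from the error term, both sides are polynomials of bounded degree, so the estimate also holds coefficientwise. The product is divisible by $t^n$, while $q_0(0)=1$ and $\deg R\le n-1$. Therefore $R=O(\delta)$.

By (11) at $t_0$, the product of the oscillations of $m_{t_0}$ over the $U_i$ is $O(\delta)$. One of these oscillations is thus $O(\delta^{1/n})$. Oscillation over $U_i$ is a norm on $\mathcal F$ modulo constants. Since $\operatorname{dist}(m_{t_0},\mathcal F)=O(\delta)$ and $\max m_{t_0}=1$, it follows that $\|m_{t_0}-1\|=O(\delta^{1/n})$. Now (9) gives $t_0\varepsilon_{\rm be}=O(\delta^{1/n})$. ∎

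## Appendix D: Details of the Examples

Examples 2–4 have a single action. Constant rewards make them realizable.

**Example 1.** Let $m$ be a speed, and choose $\bar m\in\mathcal F$ within $\tau(m)$ of it. By completeness of the reference kernel, every unit $u\in\mathcal F$ agrees on $U$ with $Gv$ for some $v\in\mathcal F$ with $\|v\|\le1/(1-\gamma)$. So on $U$, the function $\bar mu$ is within $3\tau(m)/(1-\gamma)$ of $\mathcal F$.

The supremum of this distance over unit $u$ is a seminorm in $\bar m$. If it vanishes, all powers of $\bar m|_U$ lie in $\mathcal F|_U$. Then $\bar m$ takes finitely many values on $U$, and is constant by Assumption 2(b).

Equivalence of norms now gives $\|m-1\|\le C_U\tau(m)/(1-\gamma)$. Finally, $\varepsilon_{\rm be}\le2\tau(m)+2\|m-1\|$.

**Example 2.** On $[0,1]^2$, stay at $x$ with probability $q(x)$, and otherwise draw a uniform point. If $\bar u$ is the uniform mean of $u$, then
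$$Pu=qu+(1-q)\bar u,\qquad Gu=(1-\gamma q)(u-\bar u)+(1-\gamma)\bar u .$$
Take $q=x_1/(1+\gamma x_1)$. For affine $u$, the function $(1+\gamma x_1)Gu$ is affine, so $\tau=0$. The function $Px_2$ is not affine, so $\varepsilon_{\rm be}>0$.

**Example 3, first claim.** Let $\gamma\ge1/2$, $0<\eta\le1-\gamma$ and $\delta=\eta/(8(1-\gamma))$. Use affine features on $[-1,1]^2$ and uniform resets. Keep $x_2$ fixed, and move $x_1$ to
$$x_1+\eta(1-|x_1|)\operatorname{clip}_{[-1,1]}(x_1/\delta).$$
Then $0<\varepsilon_{\rm be}\le\eta$. The measure $d^\pi$ is symmetric in each coordinate, and $\sigma=\mathbb E_{d^\pi}x_1^2\in[1/3,1]$. So $\operatorname{cov}(d^\pi)$ is bounded below by an absolute constant.

For $\nu$ uniform on $(\pm\delta,0)$, the function $x_1$ is an eigenvector of $B$ with eigenvalue
$$\frac{\gamma\delta(\delta+\eta(1-\delta))}{\delta^2+\lambda\sigma}.$$
This exceeds one whenever $0<\lambda<\eta^2/(64(1-\gamma))$.

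**Example 3, second claim.** Use the chain of Example 2 with $q=\eta x_1$ for small $\eta$, with $\gamma=1/2$ and uniform resets. Let $\mathcal F=\operatorname{span}\{1,x_1,\dots,x_1^{n-2},x_2\}$. Then $\varepsilon_{\rm be}$ is a fixed positive multiple of $\eta$. Also $d=d^\pi$ dominates $1-\eta$ times the uniform measure, so $|\bar u|\le1.1\|u\|_d$.

Let $\lambda>0$, and suppose $Bu=zu$ for a nonzero complex $u$ and $|z|\ge1$. Put $t=\gamma/z$ and $w=t(1-q)/(1-tq)$, so that $|w|\le1/2$. The normal equations say that
$$\langle v,(1-tq)(u-\bar uw)\rangle_\nu+\lambda\langle v,u\rangle_d=0$$
for every $v$ in the complex span of $\mathcal F$.

The Taylor polynomial $\tilde w$ of $w$ of degree $n-2$ in $x_1$ satisfies $\zeta:=\|w-\tilde w\|=O(\eta^{n-1})$. Choose $v=u-\bar u\tilde w$ and take real parts. For small $\eta$,
$$\tfrac13\lambda\|u\|_d^2\le\lambda\operatorname{Re}\langle v,u\rangle_d\le\tfrac32\zeta|\bar u|\,\|v\|_\nu-\tfrac12\|v\|_\nu^2\le\tfrac98\zeta^2|\bar u|^2 .$$
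So $\lambda=O(\eta^{2n-2})$. Consequently HPE converges for every $\nu$ once $\lambda>C\varepsilon_{\rm be}^{2n-2}$.

**Example 4.** Use affine features on $[0,1]$ and the transition $x\mapsto x^2/2$. The function $x-\gamma x^2/2$ is strictly increasing, so $Gv$ has at most one zero for each nonzero $v\in\mathcal F$. Every $\nu$ of positive coverage is therefore identifying.

Lemma 1 does not use Assumption 2(c). If $\tau$ were zero, it would give a positive affine $m$ for which $m(x)(x-\gamma x^2/2)$ is affine. No such $m$ exists, so $\tau>0$.
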